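# Distributional Robustness Reduces to Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian methods, distributionally robust methods, and regularization methods are known to coincide in special cases. This paper asks how far the coincidence extends when robustness is a property of a learner rather than a min-max formula. We call a learner robust if its output is 1-Lipschitz in the Wasserstein distance between training sets, and we compare learners by their quadratic risk under a Gaussian nominal model with noise level $\sigma$. First, we show that every compactly supported prior defines, through optimal transport, a convex regularizer whose Bayes risk is within a factor 3 of the best robust learner. Second, for any family of robust learners with risks $r_j$ and prior weights $w_j$, a single convex regularizer has risk at most $4\min_j\{r_j+\sigma^2\log(1/w_j)\}$ at every parameter. Up to the condition number and a universal constant, this guarantee extends to all smooth strongly convex costs with sub-Gaussian gradients. Third, any learner can be made $L$-Lipschitz, for $L>1$, by multiplying the sample size by $(L/(L-1))^2$, and this factor is exact. As applications, we obtain Wasserstein robust programs that recover simultaneously sparse and low-rank matrices, and low-rank tensors, at sample sizes that the standard convex relaxations cannot reach.

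## I. Introduction

### A. Background

A learner who wants to solve
$$
\min_{x\in\mathbb R^d}\ \mathbb E_{\mathbb P_0}h(x,\xi) \tag{1}
$$
usually sees only the empirical distribution $\hat{\mathbb P}_n$ of $n$ independent samples from $\mathbb P_0$. Three remedies for the resulting error are in common use: placing a prior on $\mathbb P_0$, hedging against distributions near $\hat{\mathbb P}_n$ by distributionally robust optimization (DRO), and solving the regularized problem
$$
\min_{x\in\mathbb R^d}\ \mathbb E_{\hat{\mathbb P}_n}h(x,\xi)+R(x). \tag{2}
$$
Wang and Wang [1] propose that one property, distributional robustness, accounts for the success of all three. They also argue that robustness is paid for in sensitivity to the data. We turn both proposals into theorems with dimension-free constants.

### B. Problem Statement

We compare learners on the quadratic cost
$$
h(x,\xi)=\tfrac12|x|^2-\langle x,\xi\rangle. \tag{3}
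$$
This is the cost behind denoising, fixed-design regression, and the covariance estimation example of [1]. The solution of (1) is $\theta=\mathbb E_{\mathbb P_0}\xi$, and the excess generalization error of $x$ is $\frac12|x-\theta|^2$.

Under the **nominal model** $\mathbb P_0=\mathcal N(\theta,\tau^2I)$, the sample mean is $Y=\theta+\sigma Z$, where $Z\sim\mathcal N(0,I)$ and $\sigma=\tau/\sqrt n$. A **rule** is a measurable map $f:\mathbb R^d\to\mathbb R^d$. Its **risk** and its Bayes risk under a prior $\pi$ are
$$
r_\sigma(f,\theta)=\mathbb E|f(\theta+\sigma Z)-\theta|^2,\qquad r_\sigma(f,\pi)=\int r_\sigma(f,\theta)\,\pi(d\theta).
$$
For convex $R$, the solution of (2) is the proximal rule
$$
\operatorname{prox}_R(Y)=\arg\min_x\{\tfrac12|x-Y|^2+R(x)\}.
$$
The problem is to determine which risks robust learners can attain, and whether regularization and Bayesian modeling attain them.

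### C. Literature Review

For many costs, Wasserstein DRO is equal to, or bounded by, a regularized problem [2]–[4]. These identities start from a given min-max formula. On the Bayesian side, Gribonval [5] showed that a posterior mean under Gaussian noise solves a penalized least squares problem, generally with a nonconvex penalty. Celentano and Montanari [6] showed that convex penalties can fall short of Bayes-optimal performance.

Aggregation theory combines a family of rules into one that is nearly as good as its best member. Sharp results are known for projections [7] and affine rules [8], [9], and Bellec and Zhang [10] select among Lipschitz rules by unbiased risk estimation. These procedures do not in general preserve the Lipschitz constant.

The design of convex regularizers is a central topic in structured recovery [11], [12], [16]. Oymak et al. [13] proved that combining the norms for two structures does no better, in order, than using one of them, and they called for new relaxations. Richard, Obozinski, and Vert [14] gave a better norm for sparse low-rank matrices, with guarantees for rank-one signals that depend on how flat the factors are. Mu et al. [15] exhibited a similar gap for tensors.

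Our proofs borrow several ideas. The identity minus a contraction defines a probability density, as in residual flows [18]. No density compresses data much better than the true one, which is the basis of minimum description length bounds [19]. We also rely on Caffarelli's contraction theorem [24], Stein's identity [26], and resolvent constructions from monotone operator theory [21]. García Trillos and Sen [17] use optimal transport for denoising with the prior as the target. Our target is the noise.

### D. Research Gaps and Motivations

To our knowledge, this literature leaves three questions open. A robust learner need not minimize anything; it could be a Lipschitz neural network. Can it be much better than every convex regularizer? Next, Bayesian methods adapt by mixing over many hypotheses. Can a learner adapt to many robust learners and remain robust? Finally, how much data does a prescribed level of robustness cost?

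### E. Contributions

1. We attach to each compactly supported prior a convex regularizer that is optimal among all robust learners up to a factor 3. It also satisfies an exponential form of this optimality (Theorem 1).
2. We show that one convex regularizer matches any family of robust learners at every parameter, at the usual Bayesian price (Theorem 2). This is the main result.
3. We extend the guarantee to non-Gaussian data and general smooth strongly convex costs (Theorem 3), and to Wasserstein DRO for regression (Theorem 4).
4. We find the exact worst-case price of robustness in sample size (Theorem 5).
5. We close the statistical gaps of [13] and [15] for convex programs (Corollaries 2 and 3).

### F. Notations, Preliminaries, and Organization

| Notation | Description |
|---|---|
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_{\rm op}$ | Euclidean, Frobenius, and operator norms |
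| $\gamma$ | standard Gaussian density on $\mathbb R^d$ |
| $W_2$, $\mathrm{KL}$ | order-2 Wasserstein distance, Kullback–Leibler divergence |
| $Df$ | Jacobian of $f$ |
| $R^*$, $\partial R$ | convex conjugate and subdifferential |
| $W\le_{\rm cx}Z$ | $\mathbb E\phi(W)\le\mathbb E\phi(Z)$ for all convex $\phi:\mathbb R^d\to\mathbb R$ |

A *convex regularizer* is a closed proper convex function that does not depend on the data. Section II states the results and Section III discusses them. Appendix A lists the cited facts, and the remaining appendices contain the proofs.

## II. Main Results

Subsection II-A defines robustness. Subsections II-B and II-C connect it to Bayesian and regularization methods. Subsection II-D derives generalization bounds, and Subsection II-E quantifies the price of robustness. Comparisons and examples follow in Subsections II-F and II-G.

### A. Concept System of Distributional Robustness

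The following definition is a Lipschitz version of the robustness in solution of [1, App. D].

**Definition 1 (Robustness Measure).** A learner $\mathcal A$ maps empirical distributions of $n$ points to decisions. It is *$L$-robust* if
$$
|\mathcal A(\hat{\mathbb P}_n)-\mathcal A(\hat{\mathbb P}'_n)|\le L\,W_2(\hat{\mathbb P}_n,\hat{\mathbb P}'_n)
$$
for all training sets. It is *robust* if it is 1-robust. □

For the cost (3), the exact solution map $\mathbb P\mapsto\mathbb E_{\mathbb P}\xi$ has constant 1. A robust learner therefore reacts to a change of distribution no more strongly than the true solution can.

**Proposition 1.** Consider the cost (3).

1. If $f$ is $L$-Lipschitz, then $f(Y)$ is an $L$-robust learner. Conversely, for every $L$-robust learner there is an $L$-Lipschitz rule whose nominal risk is no larger at any $\theta$.
2. For every convex regularizer $R$, the learner (2) is robust. It also solves the penalized DRO problem
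$$
\min_x\ \sup_{\mathbb P}\ \{\mathbb E_{\mathbb P}h(x,\xi)-\mathcal T(\hat{\mathbb P}_n,\mathbb P)\},
$$
where $\mathbb P$ has a finite mean and $\mathcal T$ is the optimal transport cost for $c(\xi,\xi')=R^*(\xi-\xi')$.

*Proof.* The first claim holds because the mean is 1-Lipschitz in $W_2$. For the converse, the residuals $\xi_i-Y$ are independent of $Y$, and their law does not depend on $\theta$. Let $f(y)$ be the expected output on the sample $(y+\xi_i-Y)_{i\le n}$. Translating a sample by $v$ moves it by $|v|$ in $W_2$, so $f$ is $L$-Lipschitz. Jensen's inequality compares the risks.

Proximal maps are 1-Lipschitz. Finally, $h(x,\xi')-c(\xi,\xi')\le h(x,\xi)+R(x)$ by the Fenchel–Young inequality, and translates of $\hat{\mathbb P}_n$ approach this bound because $R^{**}=R$. □

From now on, a *robust rule* is a 1-Lipschitz map $\mathbb R^d\to\mathbb R^d$.

### B. Bayesian Methods

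The posterior mean is generally not robust. For two equally likely points at distance $\Delta$, its slope reaches $\Delta^2/(4\sigma^2)$. We use the prior in a different way.

**Definition 2 (Transport Rule).** Let $\pi$ be a compactly supported prior. Let $T_\pi$ be the Brenier map from the marginal law $\pi*\mathcal N(0,\sigma^2I)$ of $Y$ to the noise law $\mathcal N(0,\sigma^2I)$. The *transport rule* and its Bayes risk are
$$
f_\pi(y)=y-T_\pi(y),\qquad K(\pi)=r_\sigma(f_\pi,\pi).
$$
□

Thus $f_\pi(Y)$ is the smallest correction, in mean square, whose removal leaves a residual distributed exactly as pure noise.

**Theorem 1 (Optimality of the Transport Rule).** Let $\pi$ be compactly supported.

1. $f_\pi=\operatorname{prox}_{R_\pi}$ for a convex regularizer $R_\pi$.
2. For every robust rule $f$ and every $t\in(0,1)$,
$$
\int\exp\Big\{\frac{t}{2\sigma^2}\big[r_\sigma(f_\pi,\theta)-C_t\,r_\sigma(f,\theta)\big]\Big\}\,\pi(d\theta)\le1,
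\qquad C_t=1+\frac2t\log\frac1{1-t}. \tag{4}
$$
3. The best Bayes risk of a robust rule satisfies
$$
\tfrac13K(\pi)\le\inf_{f\text{ robust}}r_\sigma(f,\pi)\le K(\pi).
$$

*Proof.* See Appendix C. A robust rule that beat $f_\pi$ by too much would produce a density that fits $Y$ better than its true density. □

**Remark 1.** Since $C_{1/2}<4$, inequality (4) gives
$$
\pi\{\theta:\ r_\sigma(f_\pi,\theta)\ge4r_\sigma(f,\theta)+4\sigma^2u\}\le e^{-u}.
$$
So a competitor can be substantially better only on a set of exponentially small prior mass. This is what allows many competitors to be handled at once. □

### C. Regularized Sample-Average Approximation

Let $(f_\lambda)_{\lambda\in\Lambda}$ be a jointly measurable family of robust rules, and let $w$ be a probability measure on $\Lambda$. Define the benchmark
$$
\mathcal B_\sigma(\theta)=\inf_\rho\Big\{\int r_\sigma(f_\lambda,\theta)\,\rho(d\lambda)+\sigma^2\,\mathrm{KL}(\rho\|w)\Big\}, \tag{5}
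$$
where $\rho$ ranges over probability measures on $\Lambda$. For a countable family,
$$
\mathcal B_\sigma(\theta)\le\inf_j\{r_\sigma(f_j,\theta)+\sigma^2\log(1/w_j)\}.
$$
Define also the worst-case risk
$$
\bar r_\sigma(f,\theta)=\sup_{W\le_{\rm cx}Z}\mathbb E|f(\theta+\sigma W)-\theta|^2 .
$$

**Theorem 2 (One Regularizer Matches a Family of Robust Rules).** In each of the following cases there is a convex regularizer $R$ for which the bound holds at every $\theta\in\mathbb R^d$.

1. For any robust rule $f$: $\ r_\sigma(\operatorname{prox}_R,\theta)\le3\,r_\sigma(f,\theta)$.
2. For any family $(f_\lambda)$ and prior $w$: $\ r_\sigma(\operatorname{prox}_R,\theta)\le4\,\mathcal B_\sigma(\theta)$.
3. For any family $(f_\lambda)$ and prior $w$: $\ \bar r_\sigma(\operatorname{prox}_R,\theta)\le16\,\mathcal B_\sigma(\theta)$.

*Proof.* See Appendix D, which integrates (4) over $w$ and applies a minimax argument. □

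Part 1 and Proposition 1 say that robust learners and convex regularizers attain the same risk functions, up to a factor 3. Part 2 says that this class is closed under Bayesian mixing, up to a factor 4. The rules are otherwise arbitrary. One family can contain soft thresholding, total variation denoising, shape-constrained least squares, and 1-Lipschitz neural networks, each with countably many tunings.

**Corollary 1.** For a nonempty set $\Theta\subseteq\mathbb R^d$, let $K(\Theta)$ be the supremum of $K(\pi)$ over finitely supported priors on $\Theta$. Every robust rule has maximal risk at least $K(\Theta)/3$ on $\Theta$. Some convex regularizer has maximal risk at most $K(\Theta)$ on $\Theta$.

*Proof.* See Appendix D. □

### D. Distributional Robustness and Generalization Error

#### 1) General Costs and General Distributions

The benchmark (5) is computed under the nominal model only. It nevertheless controls the error far outside that model. Call a law $\nu$ *$\tau$-sub-Gaussian* if $\int e^{\langle v,z\rangle}\nu(dz)\le e^{\tau^2|v|^2/2}$ for all $v$. Such a law is centered.

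**Theorem 3 (Generalization Error Through Robustness).** There is a universal constant $C$ with the following property. For any family $(f_\lambda)$ of robust rules, any prior $w$, and $\sigma=\tau/\sqrt n$, there is a convex regularizer $R$ that works for all $h$ and $\mathbb P_0$ as follows.

Suppose that each $h(\cdot,\xi)$ is $\alpha$-strongly convex with a 1-Lipschitz gradient, and that the objective in (1) is finite with minimizer $\theta$. Suppose that the law of $\nabla h(\theta,\xi)$ is within $W_2$-distance $\epsilon$ of a $\tau$-sub-Gaussian law. Then the solution $\hat x$ of (2) satisfies
$$
\big(\mathbb E|\hat x-\theta|^2\big)^{1/2}\le\frac1\alpha\Big(C\sqrt{\mathcal B_\sigma(\theta)}+\frac{\epsilon}{\sqrt n}\Big).
$$
Its excess generalization error is at most $\frac12|\hat x-\theta|^2$.

*Proof.* See Appendix E. □

#### 2) Wasserstein DRO for Linear Regression

For scale-invariant models the regularizer can be taken to be a norm, and a norm determines a Wasserstein ball. Consider the data
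$$
y_i=\langle a_i,\theta\rangle+e_i,\qquad i=1,\dots,n,
$$
where the $a_i\sim\mathcal N(0,I_d)$ are independent and the vector $e$ is independent of them. Given a norm $N$, measure the distance between features by its dual norm and keep the responses fixed. Least squares DRO over the resulting order-2 Wasserstein ball of radius $1/\sqrt n$ is equivalent to
$$
\min_x\ \Big(\frac1n\sum_{i=1}^n(y_i-\langle a_i,x\rangle)^2\Big)^{1/2}+\frac{N(x)}{\sqrt n}. \tag{6}
$$
This reformulation is from [4]. It holds for every norm: Minkowski's inequality gives the upper bound, and moving each $a_i$ along a norming functional of $x$, in proportion to its residual, attains it.

**Theorem 4 (From Robust Rules to Wasserstein Balls).** Let $\Theta$ be closed under multiplication by real numbers. Suppose that $\sup_{\theta\in\Theta}r_1(\operatorname{prox}_R,\theta)\le\kappa$ for some convex regularizer $R$. Then there is a norm $N$ with the following property. For every nonzero $\theta\in\Theta$, every $u>0$, and every $n\ge1+4(\sqrt{\kappa+1}+u)^2$, a solution $\hat x$ of (6) satisfies
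$$
|\hat x-\theta|\le4\,\frac{\sqrt{\kappa+1}+u}{\sqrt{n-1}}\,\Big(\frac1n\sum_{i=1}^ne_i^2\Big)^{1/2}
$$
with probability at least $1-5e^{-u^2/32}$.

*Proof.* See Appendix F. □

By Theorem 2, the hypothesis holds as soon as some robust rule has risk at most $\kappa/3$ on $\Theta$. The radius does not depend on the noise level, and recovery is exact when $e=0$.

### E. Robustness and Sensitivity

The price of $L$-robustness changes character at $L=1$.

**Theorem 5 (Price of Robustness).**

1. Let $L>1$ and $\sigma'=\sigma L/(L-1)$. For every rule $g$, there is an $L$-Lipschitz rule $f$ such that
$$
r_\sigma(f,\theta)\le r_{\sigma'}(g,\theta)\quad\text{for all }\theta.
$$
2. Let $L\ge1$ and $\sigma'(L-1)<\sigma L$. Then the conclusion of part 1 fails already for $d=1$, even if its right side is multiplied by an arbitrary constant.
3. Let $0\le L\le1$, and let $\pi$ be compactly supported with mean $\bar\theta$ and variance $V=\int|\theta-\bar\theta|^2\,d\pi$. Then
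$$
\max\{\tfrac13K(\pi),\,(1-L)^2V\}\le\inf_{f\ L\text{-Lipschitz}}r_\sigma(f,\pi)\le2K(\pi)+2(1-L)^2V.
$$

*Proof.* See Appendix G. □

Since $\sigma^2=\tau^2/n$, parts 1 and 2 identify $(L/(L-1))^2$ as the exact worst-case factor in sample size. For example, with four times as much data, any learner can be replaced by a 2-robust one with no loss at any $\theta$. At $L=1$ no finite factor suffices, and $K(\pi)$ takes the place of the Bayes risk.

### F. Comparisons With Existing Literature

#### 1) Comparisons With the DRO Literature

The identities in [2]–[4] convert particular robust programs into regularizers. Theorem 2 needs only the robustness property. The Bayesian representation in [1, Thm. 5] requires the regularizer to be the average of the cost under a base measure. For the cost (3) and a fixed base measure, this yields only linear shrinkage. Definition 2 gives a nonlinear correspondence from priors to regularizers that is optimal up to a constant.

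#### 2) Comparisons With the Aggregation Literature

The bounds in [7]–[9] have leading constant 1 and concern affine rules. Theorem 2 has leading constant 4, allows arbitrary nonlinear robust rules, and returns a robust rule. Selection and exponential weighting lack the last property. For two constant rules at distance $\Delta$, selection is discontinuous, and exponential weighting has slope of order $\Delta^2/\sigma^2$.

### G. Concrete Examples

Both models below are curved, in that they are not finite unions of low-dimensional subspaces.

#### 1) Simultaneously Sparse and Low-Rank Matrices

**Corollary 2.** Let $1\le k\le s\le m$. Let $\Theta$ consist of the $m\times m$ matrices of rank at most $k$ with at most $s$ nonzero rows and $s$ nonzero columns. For every $\sigma$, some convex regularizer has risk at most $\kappa\sigma^2$ on all of $\Theta$, where
$$
\kappa=32ks+8s\log(em/s).
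$$
Hence, for a suitable norm, (6) recovers any given $\theta\in\Theta$ from $O(ks+s\log(em/s))$ samples.

*Proof.* See Appendix H. □

This is the minimax order among all estimators [30]. By contrast, for rank-one matrices with flat factors, combinations of the $\ell_1$ and nuclear norms need on the order of $\min\{s^2,m\}$ samples [13]. Corollary 2 makes no assumption on the sizes of the entries or the singular values.

#### 2) Low-Rank Tensors

**Corollary 3.** Let $q\ge2$ and $1\le k\le m$. Let $\Theta\subseteq(\mathbb R^m)^{\otimes q}$ be the union of the spaces $V_1\otimes\cdots\otimes V_q$ with $\dim V_i\le k$. For every $\sigma$, some convex regularizer has risk at most $\kappa\sigma^2$ on $\Theta$, where
$$
\kappa=C\,(k^q+qmk)\log q
$$
and $C$ is universal. Hence, for a suitable norm, (6) recovers any given $\theta\in\Theta$ from $O(\kappa)$ samples.

*Proof.* See Appendix H. □

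For fixed $q$, this is the order of the number of parameters. The sum of nuclear norms needs on the order of $km^{q-1}$ samples, and the improved relaxation of [15] uses $k^{\lfloor q/2\rfloor}m^{\lceil q/2\rceil}$.

## III. Discussions and Conclusions

For the quadratic cost, the three frameworks are linked as follows.

1. Each compactly supported prior yields a convex regularizer that is nearly the best robust learner for that prior.
2. Each convex regularizer is a robust learner and a penalized DRO model.
3. Each robust learner, and each Bayesian mixture of robust learners, is matched by one convex regularizer.

The results have three limits. First, the competing learners are measured under the cost (3) and the Gaussian nominal model. Theorem 3 transfers the upper bound to other problems, but it does not claim optimality there. Second, the regularizers are shown to exist, and we do not claim that they can be evaluated in polynomial time. Corollaries 2 and 3 show that convexity is not the cause of the gaps in [13] and [15], which leaves computation as a possible cause. Third, the constants 3, 4, and 16 are not claimed to be sharp.

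It remains open whether $K(\Theta)/\sigma^2$ is bounded, up to logarithms of the degree and the dimension, by the number of parameters for every polynomially parametrized model $\Theta$.

## Appendix A. Technical Preliminaries

**Fact 1** ([20], [21]). A map is a proximal rule if and only if it is the 1-Lipschitz gradient of a convex function. Hence the proximal rules form a convex set that is closed under pointwise limits. If $f=\operatorname{prox}_R$ and $T=\mathrm{id}-f$, then $T=\operatorname{prox}_{R^*}$ and
$$
\langle T(y)-T(y'),f(y)-f(y')\rangle\ge0,\qquad |f(\theta+z)-\theta|\le\operatorname{dist}(z,\partial R(\theta)). \tag{7}
$$
If $H$ is convex with a 1-Lipschitz gradient, then
$$
H(z')\ge H(z)+\langle\nabla H(z),z'-z\rangle+\tfrac12|\nabla H(z')-\nabla H(z)|^2. \tag{8}
$$

**Fact 2** ([22]–[24]; see [25] for this form of the contraction theorem). Let $p$ be a smooth positive density with a finite second moment and $-\nabla^2\log p\preceq I$. There is an almost everywhere unique gradient $T$ of a convex function that pushes $p$ to $\gamma$. It has a 1-Lipschitz version, and $p=\gamma(T)\det DT$ almost everywhere.

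**Fact 3** (Stein's identity [26] and the Gaussian Poincaré inequality). For Lipschitz $a:\mathbb R^d\to\mathbb R^d$,
$$
\mathbb E\langle Z,a(Z)\rangle=\mathbb E\operatorname{tr}Da(Z),\qquad \mathbb E|a(Z)-\mathbb Ea(Z)|^2\le\mathbb E\|Da(Z)\|_F^2.
$$

**Fact 4** (Ky Fan; see [27]). Let $A,B$ be symmetric with decreasingly ordered eigenvalues $\alpha_i,\beta_i$. The spectrum of $A+B$ is majorized by $(\alpha_i+\beta_i)_i$. Hence $\operatorname{tr}\psi(A+B)\le\sum_i\psi(\alpha_i+\beta_i)$ whenever $\psi$ is convex on an interval containing all $\alpha_i+\beta_i$.

**Fact 5** ([28, Thm. 1.1]). There is a universal $c_0\ge1$ such that every 1-sub-Gaussian vector $W$ satisfies $W\le_{\rm cx}c_0Z$.

**Fact 6** ([29, Thm. 3.1]). In the setting of (6), let $n\ge2$, $\theta\ne0$, $\delta=\mathbb E\operatorname{dist}^2(Z,\partial N(\theta))$, and $0<u<\sqrt{n-1}-\sqrt\delta$. With probability at least $1-5e^{-u^2/32}$,
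$$
|\hat x-\theta|\le\frac{2|e|}{\sqrt n}\cdot\frac{\sqrt\delta+u}{\sqrt{n-1}-\sqrt\delta-u}.
$$

## Appendix B. Three Lemmas

Rescaling space preserves Lipschitz constants and proximal rules. We therefore take $\sigma=1$ and write $r=r_1$, except in Appendix E. Put $J(f,\theta)=\mathbb E\|Df(\theta+Z)\|_F^2$.

The first lemma shows that a robust rule can be adapted to more noise, and then smoothed, at a bounded cost.

**Lemma 1.** Let $f$ be robust.

(a) For $c\ge1$ there is a robust $f^{[c]}$ with $|f^{[c]}(\theta+cz)-\theta|\le c\,|f(\theta+z)-\theta|$ for all $\theta,z$.

(b) For $v>0$ there is a robust $g$ with $r(g,\theta)+vJ(g,\theta)\le(1+v)\,r(f,\theta)$ for all $\theta$.

*Proof.* (a) The map $x\mapsto f((1-1/c)x+y/c)$ is a strict contraction. Let $f^{[c]}(y)$ be its fixed point. The fixed points $x,x'$ for $y,y'$ satisfy
$$
|x-x'|\le(1-1/c)|x-x'|+|y-y'|/c,
$$
so $f^{[c]}$ is robust. For $y=\theta+cz$ we have $x=f(\theta+z+(1-1/c)(x-\theta))$. Hence
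$$
|x-\theta|\le|f(\theta+z)-\theta|+(1-1/c)|x-\theta|,
$$
which is the claim.

(b) Let $c=\sqrt{1+v}$ and $g(y)=\mathbb Ef^{[c]}(y+\sqrt v\,G)$, where $G$ is standard Gaussian. Then $g$ is robust, and
$$
\sqrt v\,Dg(y)=\mathbb E\big[(f^{[c]}(y+\sqrt v\,G)-\theta)\,G^\top\big].
$$
Bessel's inequality for the orthonormal functions $1,G_1,\dots,G_d$ gives
$$
|g(y)-\theta|^2+v\|Dg(y)\|_F^2\le\mathbb E|f^{[c]}(y+\sqrt v\,G)-\theta|^2.
$$
Put $y=\theta+Z$ and take expectations. Since $Z+\sqrt v\,G$ has the law of $cZ$, part (a) finishes the proof. □

The second lemma controls a determinant uniformly, even when $I-A$ is nearly singular.

**Lemma 2.** Let $A,B$ be symmetric with $0\preceq A\prec I$ and $-I\preceq B\preceq I$. For $t\in(0,1)$ put $A_t=(1-t)A+tB$ and $\ell_t=\log\frac1{1-t}$. Then
$$
\log\det(I-A_t)-\log\det(I-A)\ge t\operatorname{tr}(A-B)-\ell_t\|B\|_F^2.
$$

*Proof.* The function $\psi(x)=-\log(1-x)-x$ is convex and nonnegative on $(-\infty,1)$. The claim is equivalent to $\operatorname{tr}\psi(A_t)\le\operatorname{tr}\psi(A)+\ell_t\|B\|_F^2$. By Fact 4 it suffices to prove
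$$
\psi(\alpha_t)\le\psi(\alpha)+\ell_t\beta^2
$$
for $\alpha\in[0,1)$ and $\beta\in[-1,1]$, where $\alpha_u=(1-u)\alpha+u\beta$.

Suppose $\beta\ge\alpha$. Then $0\le\alpha_u\le\beta$, $\ \beta-\alpha\le\beta(1-\alpha)$, and $1-\alpha_u\ge(1-u)(1-\alpha)$. Therefore
$$
\psi(\alpha_t)-\psi(\alpha)=\int_0^t\frac{(\beta-\alpha)\,\alpha_u}{1-\alpha_u}\,du\le\int_0^t\frac{\beta^2}{1-u}\,du=\ell_t\beta^2 .
$$
Suppose $\beta<\alpha$. If $\alpha_t\ge0$, then $\psi(\alpha_t)\le\psi(\alpha)$, because $\psi$ increases on $[0,1)$. If $\alpha_t<0$, then $t\beta\le\alpha_t<0$, so $\psi(\alpha_t)\le\alpha_t^2/2\le t^2\beta^2/2\le\ell_t\beta^2$. □

The third lemma is the usual passage from Bayes bounds to pointwise bounds.

**Lemma 3.** Let $\mathcal F$ be a convex set of $L$-Lipschitz rules that is closed under pointwise limits. Let $\Phi$ be either $r$ or $\bar r$, and let $b:\mathbb R^d\to[0,\infty]$ be finite at some $\theta_0$. Suppose that for every finitely supported prior $\pi$ on $\{b<\infty\}$, some $f\in\mathcal F$ has $\int\Phi(f,\theta)\,d\pi\le\int b\,d\pi$. Then some $f\in\mathcal F$ has $\Phi(f,\theta)\le b(\theta)$ for all $\theta$.

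*Proof.* The function $\Phi(\cdot,\theta)$ is finite and convex. It is lower semicontinuous by Fatou's lemma, and it is at least $r(\cdot,\theta)$.

Fix $\eta\in(0,1]$ and a finite set $S\subseteq\{b<\infty\}$ containing $\theta_0$. The set
$$
U=\{u\in\mathbb R^S:\ u\ge\Phi(f,\cdot)-b\text{ on }S\text{ for some }f\in\mathcal F\}
$$
is convex. If it missed $(-\infty,\eta)^S$, separation would give a probability vector $\pi$ with $\langle\pi,u\rangle\ge\eta$ on $U$, contrary to the hypothesis. So the closed set
$$
\mathcal F_{S,\eta}=\{f\in\mathcal F:\ \Phi(f,\cdot)\le b+\eta\text{ on }S\}
$$
is nonempty.

Its members satisfy $|f(\theta_0)-\theta_0|\le\sqrt{b(\theta_0)+1}+L\sqrt d$. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence. The sets $\mathcal F_{S,\eta}$ have the finite intersection property, so they have a common element. □

## Appendix C. Proof of Theorem 1

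*Step 1: the transport rule is proximal.* Let $p(y)=\int\gamma(y-\theta)\,\pi(d\theta)$. Differentiation gives
$$
-\nabla^2\log p(y)=I-\operatorname{Cov}(\theta\mid Y=y)\preceq I.
$$
By Fact 2, $T=T_\pi$ is the 1-Lipschitz gradient of a convex function. By Fact 1, $T$ and $f_\pi=\mathrm{id}-T$ are proximal rules. This proves part 1.

Write $A=Df_\pi$. Almost everywhere, $A$ is symmetric, $0\preceq A\preceq I$, and
$$
p=\gamma(T)\det(I-A). \tag{9}
$$
Since $p>0$, we have $A\prec I$ almost everywhere.

*Step 2: a competitor defines a density.* Let $g$ be any robust rule, and put $B=(Dg+Dg^\top)/2$, so that $-I\preceq B\preceq I$. Define
$$
T_t=(1-t)T+t(\mathrm{id}-g),\qquad A_t=(1-t)A+tB.
$$
The map $T_t$ is Lipschitz. It is monotone because both $T$ and $\mathrm{id}-g$ are. On a set $E$ of full measure it is differentiable, and the symmetric part of $DT_t$ is $I-A_t\succ0$.

The map $T_t$ is injective on $E$. Indeed, suppose that $y\in E$ and $T_t(y+v)=T_t(y)$. The nondecreasing function $u\mapsto\langle T_t(y+uv),v\rangle$ is then constant on $[0,1]$. Its derivative at zero is $\langle(I-A_t(y))v,v\rangle$, so $v=0$.

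If $S\succ0$ and $M$ is skew-symmetric, then $\det(S+M)\ge\det S$, because the nonzero eigenvalues of $S^{-1/2}MS^{-1/2}$ come in conjugate imaginary pairs. Thus $\det DT_t\ge\det(I-A_t)$ on $E$. By the area formula, the function $\tilde p=\gamma(T_t)\det(I-A_t)$ satisfies
$$
\int\tilde p\le\int_E\gamma(T_t)\det DT_t\le1. \tag{10}
$$

*Step 3: the likelihood ratio measures the difference of risks.* Fix $\theta$, evaluate everything at $Y=\theta+Z$, and put
$$
a=f_\pi(Y)-\theta,\qquad b=g(Y)-\theta,\qquad a_t=(1-t)a+tb.
$$
Then $T(Y)=Z-a$ and $T_t(Y)=Z-a_t$. By (9),
$$
\log\frac{\tilde p(Y)}{p(Y)}=-t\langle Z,a-b\rangle+\frac{|a|^2-|a_t|^2}{2}+\log\frac{\det(I-A_t)}{\det(I-A)}.
$$
Convexity gives $|a|^2-|a_t|^2\ge t(|a|^2-|b|^2)$. Together with Lemma 2 and $\|B\|_F\le\|Dg\|_F$, this yields
$$
\log\frac{\tilde p(Y)}{p(Y)}\ge t\big[\operatorname{tr}(A-B)-\langle Z,a-b\rangle\big]+\frac t2\big(|a|^2-|b|^2\big)-\ell_t\|Dg\|_F^2 .
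$$
The right side is integrable, and the bracket has mean zero by Stein's identity. Set $v=2\ell_t/t$. Jensen's inequality gives
$$
\exp\Big\{\frac t2\big[r(f_\pi,\theta)-r(g,\theta)-vJ(g,\theta)\big]\Big\}\le\mathbb E\,\frac{\tilde p(\theta+Z)}{p(\theta+Z)}. \tag{11}
$$

*Step 4: conclusion.* The integral of the right side of (11) with respect to $\pi$ equals $\int\tilde p$, which is at most 1 by (10). Given $f$, choose $g$ by Lemma 1(b). Since $1+v=C_t$, we obtain (4).

Applying Jensen's inequality to (4) gives $K(\pi)\le C_t\,r(f,\pi)$, and $C_t\to3$ as $t\downarrow0$. Since $f_\pi$ is itself robust, part 3 follows. □

## Appendix D. Proof of Theorem 2 and Corollary 1

We apply Lemma 3 with $\mathcal F$ the set of proximal rules, which is allowed by Fact 1.

*Part 1.* Take $b=3r(f,\cdot)$ and use Theorem 1.

*Part 2.* The Gibbs variational formula gives
$$
e^{-\mathcal B_1(\theta)}=\int e^{-r(f_\lambda,\theta)}\,w(d\lambda).
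$$
In particular, $\mathcal B_1$ is finite. Let $\pi$ be finitely supported. Since $C_{1/2}=1+4\log2<4$, inequality (4) with $t=1/2$ gives
$$
\int e^{\,r(f_\pi,\theta)/4-r(f_\lambda,\theta)}\,\pi(d\theta)\le1\quad\text{for every }\lambda.
$$
Integrating over $w$, we obtain $\int e^{\,r(f_\pi,\theta)/4-\mathcal B_1(\theta)}\,\pi(d\theta)\le1$. By Jensen's inequality,
$$
K(\pi)\le4\int\mathcal B_1\,d\pi. \tag{12}
$$
Now take $b=4\mathcal B_1$ in Lemma 3.

*Part 3.* For compactly supported $\pi$, write
$$
a_\theta(z)=f_\pi(\theta+z)-\theta,\qquad \mathrm{df}(\theta)=\mathbb E\langle Z,a_\theta(Z)\rangle.
$$
When $\theta\sim\pi$, the residual $Z-a_\theta(Z)$ is standard Gaussian, so it has the same second moment as $Z$. Expanding the square gives
$$
\int\mathrm{df}\,d\pi=\tfrac12K(\pi). \tag{13}
$$

Fix $\theta$. The map $a_\theta$ is the 1-Lipschitz gradient of a convex function $H$. Let $W\le_{\rm cx}Z$ be independent of $Z$. Then $\mathbb EW=0$ and $\mathbb EH(W)\le\mathbb EH(Z)$. Taking expectations in (8) gives
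$$
\tfrac12\mathbb E|a_\theta(W)-a_\theta(Z)|^2\le\mathbb EH(W)-\mathbb EH(Z)+\mathrm{df}(\theta)\le\mathrm{df}(\theta).
$$
Hence $\bar r(f_\pi,\theta)\le2r(f_\pi,\theta)+4\,\mathrm{df}(\theta)$. For finitely supported $\pi$, (13) and (12) now give
$$
\int\bar r(f_\pi,\theta)\,d\pi\le4K(\pi)\le16\int\mathcal B_1\,d\pi.
$$
Apply Lemma 3 with $\Phi=\bar r$ and $b=16\mathcal B_1$.

*Corollary 1.* The lower bound follows from part 3 of Theorem 1. If $K(\Theta)<\infty$, the upper bound is Lemma 3 with $b=K(\Theta)$ on $\Theta$ and $b=\infty$ elsewhere. □

## Appendix E. Proof of Theorem 3

By Lemma 1(a), the rules $f_\lambda^{[c_0]}$ have benchmark at most $c_0^2\mathcal B_\sigma$ at noise level $c_0\sigma$. Part 3 of Theorem 2 therefore gives a convex regularizer $R$ with
$$
\bar r_{c_0\sigma}(\operatorname{prox}_R,\theta)\le16c_0^2\,\mathcal B_\sigma(\theta)\quad\text{for all }\theta. \tag{14}
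$$

Let $F=\mathbb E_{\hat{\mathbb P}_n}h(\cdot,\xi)$ and $W=-\nabla F(\theta)$. The map $\mathrm{id}-\nabla F$ is $(1-\alpha)$-Lipschitz, and the optimality condition for (2) reads $\hat x=\operatorname{prox}_R(\hat x-\nabla F(\hat x))$. Thus $|\hat x-\operatorname{prox}_R(\theta+W)|\le(1-\alpha)|\hat x-\theta|$, and so
$$
\alpha|\hat x-\theta|\le|\operatorname{prox}_R(\theta+W)-\theta|. \tag{15}
$$

The vectors $\nabla h(\theta,\xi_i)$ are centered because $\theta$ solves (1). Couple them, independently over $i$, with $\tau$-sub-Gaussian vectors $\zeta_i$ at mean square distance at most $\epsilon^2$. Let $W'=-\frac1n\sum_i\zeta_i$. The differences are independent and centered, so $\mathbb E|W-W'|^2\le\epsilon^2/n$.

The vector $W'/\sigma$ is 1-sub-Gaussian, so $W'/(c_0\sigma)\le_{\rm cx}Z$ by Fact 5. By (14) and the Lipschitz property of $\operatorname{prox}_R$, the $L^2$ norm of the right side of (15) is at most $4c_0\sqrt{\mathcal B_\sigma(\theta)}+\epsilon/\sqrt n$.

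The last claim holds because the objective in (1) has a 1-Lipschitz gradient that vanishes at $\theta$. □

## Appendix F. Proof of Theorem 4

For a closed convex set $Q$, let $Q[\theta]$ be the set of maximizers of $\langle\cdot,\theta\rangle$ on $Q$, and put $\delta(Q,\theta)=\mathbb E\operatorname{dist}^2(Z,Q[\theta])$. We construct a symmetric convex body $Q$ with $\delta(Q,\theta)\le\kappa+1$ on $\Theta$. Its support function $N$ is a norm with $\partial N(\theta)=Q[\theta]$, so Fact 6 then proves the theorem.

*Step 1: the set of residuals.* Let $f=\operatorname{prox}_R$ and $T=\mathrm{id}-f$. Let $Q_0$ be the closed convex hull of the range of $T$. Fix $\theta\in\Theta$ and $z$, and put $a_j(z)=f(j\theta+z)-j\theta$ for $j\in\mathbb N$.

Suppose that $a_j(z)\to a$ along a subsequence. Then $T(j\theta+z)\to z-a\in Q_0$. Apply the first inequality of (7) with $y=j\theta+z$, divide by $j$, and pass to the limit. This gives $\langle z-a-T(y'),\theta\rangle\ge0$ for every $y'$, so $z-a\in Q_0[\theta]$. Consequently
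$$
\operatorname{dist}(z,Q_0[\theta])\le\liminf_j|a_j(z)|.
$$
Since $j\theta\in\Theta$, Fatou's lemma gives $\delta(Q_0,\theta)\le\kappa$.

*Step 2: symmetry.* Let $Q_1$ be the closure of $(Q_0-Q_0)/2$. Then $Q_1[\theta]\supseteq(Q_0[\theta]-Q_0[-\theta])/2$, so
$$
\operatorname{dist}(z,Q_1[\theta])\le\tfrac12\operatorname{dist}(z,Q_0[\theta])+\tfrac12\operatorname{dist}(-z,Q_0[-\theta]).
$$
Hence $\delta(Q_1,\theta)\le\kappa$ on $\Theta$.

*Step 3: boundedness and interior.* By Jensen's inequality, $\operatorname{dist}(0,Q_1[\theta])\le\sqrt\kappa$. The projection of $z$ onto $Q_1[\theta]$ therefore has norm at most $\sqrt\kappa+|z|$.

Let $Q_2$ be the intersection of $Q_1$ with the centered ball of radius $\sqrt\kappa+M$. If $|z|\le M$, the projection of $z$ onto $Q_1[\theta]$ lies in $Q_2[\theta]$. For other $z$ we use the projection of $0$. Thus
$$
\delta(Q_2,\theta)\le\kappa+\mathbb E\big[(|Z|+\sqrt\kappa)^2\,\mathbf 1_{|Z|>M}\big].
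$$
Let $Q$ be the sum of $Q_2$ and the centered ball of radius $\eta$. Then $\sqrt{\delta(Q,\theta)}\le\sqrt{\delta(Q_2,\theta)}+\eta$. Both errors are uniform in $\theta$, so a large $M$ and a small $\eta>0$ complete the construction. □

## Appendix G. Proof of Theorem 5

For $L\ge1$, put $\varepsilon=1-1/L$.

*Part 1.* Here $\sigma'=1/\varepsilon$. We may assume that $r_{\sigma'}(g,\cdot)$ is finite somewhere. Let $\pi$ be finitely supported, and let $g_\pi$ be its posterior mean at noise level $\sigma'$. The Jacobian of $g_\pi$ is a positive multiple of a covariance matrix, so $g_\pi$ is the gradient of a smooth convex function. Hence $\varepsilon\,\mathrm{id}+(1-\varepsilon)g_\pi$ is a bijection of $\mathbb R^d$.

Define a Yosida-type approximation $f$ by
$$
f(y)=g_\pi(x),\qquad\text{where }y=\varepsilon x+(1-\varepsilon)g_\pi(x).
$$
Monotonicity of $g_\pi$ gives $\langle y-y',f(y)-f(y')\rangle\ge(1-\varepsilon)|f(y)-f(y')|^2$. So $f$ is $L$-Lipschitz.

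Let $y=\theta+z$ and $x_0=\theta+z/\varepsilon$. Then $y=\varepsilon x_0+(1-\varepsilon)\theta$, and therefore
$$
\varepsilon(x_0-x)=(1-\varepsilon)(f(y)-\theta).
$$
Monotonicity now gives $\langle g_\pi(x_0)-f(y),f(y)-\theta\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$
|f(\theta+z)-\theta|\le|g_\pi(\theta+\sigma'z)-\theta|\quad\text{for all }\theta,z.
$$
Thus $r(f,\pi)\le r_{\sigma'}(g_\pi,\pi)\le r_{\sigma'}(g,\pi)$. Apply Lemma 3 to the set of all $L$-Lipschitz rules, with $b=r_{\sigma'}(g,\cdot)$.

*Part 2.* Here $\varepsilon<1/\sigma'$. Take $\Delta\ge4L$ and $g(y)=\Delta\mathbf 1\{y>\Delta/2\}$. At $\theta=0$ and $\theta=\Delta$,
$$
r_{\sigma'}(g,\theta)\le\Delta^2e^{-\Delta^2/(8\sigma'^2)}.
$$
Let $f$ be $L$-Lipschitz, and let $z\in[\varepsilon\Delta/2+1,\ \varepsilon\Delta/2+2]$. Then $0\le\Delta-2z\le\Delta/L-2$, so $f(\Delta-z)-f(z)\le\Delta-2$. It follows that $f(z)^2+(f(\Delta-z)-\Delta)^2\ge2$. Integrating over this interval gives
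$$
r(f,0)+r(f,\Delta)\ge2\gamma(\varepsilon\Delta/2+2).
$$
The ratio of this lower bound to the upper bound for $g$ tends to infinity with $\Delta$.

*Part 3.* The rule $Lf_\pi+(1-L)\bar\theta$ gives the upper bound. The lower bound $K(\pi)/3$ is Theorem 1.

For the other lower bound, let $\theta,\theta'$ be independent draws from $\pi$. Let $a=f(\theta+Z)-\theta$ and $a'=f(\theta'+Z)-\theta'$, with the same $Z$. Then $|a-a'|\ge(1-L)|\theta-\theta'|$. Since $a$ and $a'$ are independent and identically distributed given $Z$,
$$
2r(f,\pi)\ge\mathbb E|a-a'|^2\ge2(1-L)^2V.
$$
□

## Appendix H. Proof of Corollaries 2 and 3

In both cases the recovery statement follows from the risk bound and Theorem 4.

*Corollary 2.* For row and column sets $I,J$ of size $s$, define $f_{I,J}$ as follows. It sets the entries outside $I\times J$ to zero, and on $I\times J$ it applies the proximal map of $2\sqrt s$ times the nuclear norm. This rule is robust.

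Let $\theta$ be supported on $I\times J$, with rank at most $k$ and reduced singular value decomposition $U\Sigma V^\top$ in $\mathbb R^{s\times s}$. Let $\mathcal S=\{UX^\top+X'V^\top\}$, where $X,X'$ are arbitrary. This subspace has dimension at most $2ks$. The subdifferential of the nuclear norm at $\theta$ is
$$
\{UV^\top+M:\ M\in\mathcal S^\perp,\ \|M\|_{\rm op}\le1\}.
$$
For an $s\times s$ standard Gaussian matrix $G$, we have $\mathbb P(\|G\|_{\rm op}>2\sqrt s+u)\le e^{-u^2/2}$. As in [11], [12], the second inequality of (7) gives
$$
r(f_{I,J},\theta)\le\mathbb E\|P_{\mathcal S}G-2\sqrt s\,UV^\top\|_F^2+s\,\mathbb E(\|G\|_{\rm op}-2\sqrt s)_+^2\le6ks+2s\le8ks .
$$
There are at most $(em/s)^{2s}$ pairs $(I,J)$. Apply part 2 of Theorem 2 with uniform weights. □

*Corollary 3.* The group $O(m)^q$ acts orthogonally on tensors and preserves $\Theta$. Given a finitely supported prior $\pi_0$ on $\Theta$, let $\pi$ be its average over this group. It is compactly supported.

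By uniqueness and continuity of the Brenier map, $T_\pi$ commutes with the group. So $r(f_\pi,\cdot)$ is invariant, and $r(f_\pi,\pi_0)=K(\pi)$. By Lemma 3, it suffices to prove $K(\pi)\le\kappa$.

Put $\mu(\theta)=\mathbb ET_\pi(\theta+Z)=-\mathbb Ea_\theta(Z)$, with $a_\theta$ as in Appendix D. Since $0\preceq Df_\pi\preceq I$, Fact 3 gives
$$
r(f_\pi,\theta)\le|\mu(\theta)|^2+\mathbb E\|Df_\pi\|_F^2\le|\mu(\theta)|^2+\mathrm{df}(\theta).
$$
Integrating and using (13), we get
$$
K(\pi)\le2\int|\mu|^2\,d\pi. \tag{16}
$$

Let $\theta\in V_1\otimes\cdots\otimes V_q$. The reflection $2P_{V_i}-I$, applied in the $i$th factor, fixes $\theta$. By equivariance it also fixes $\mu(\theta)$. This holds for every $i$, so $\mu(\theta)\in V_1\otimes\cdots\otimes V_q\subseteq\Theta$.

Define $M(z)=\sup\{\langle v,z\rangle:\ v\in\Theta,\ |v|\le1\}$. When $\theta\sim\pi$, the residual $U=T_\pi(\theta+Z)$ is standard Gaussian, and
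$$
\int|\mu|^2\,d\pi=\mathbb E\langle\mu(\theta),U\rangle\le\Big(\int|\mu|^2\,d\pi\Big)^{1/2}\big(\mathbb EM(Z)^2\big)^{1/2}.
$$
With (16) and the Poincaré inequality, this gives $K(\pi)\le2\,\mathbb EM(Z)^2\le2(\mathbb EM(Z))^2+2$.

It remains to bound $\mathbb EM(Z)$, for which we use the covering argument of [31]. Each $v\in\Theta$ with $|v|\le1$ equals $(U_1\otimes\cdots\otimes U_q)c$, where $c\in(\mathbb R^k)^{\otimes q}$ has $|c|\le1$ and each $U_i\in\mathbb R^{m\times k}$ has $\|U_i\|_{\rm op}\le1$. On these unit balls, the expression is 1-Lipschitz in each of its $q+1$ arguments. Volumetric nets therefore give an $\eta$-cover of size at most $(3(q+1)/\eta)^{k^q+qmk}$ for $\eta\le1$. Dudley's entropy bound yields
$$
(\mathbb EM(Z))^2\le C'(k^q+qmk)\log q
$$
with $C'$ universal, which proves $K(\pi)\le\kappa$. □
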